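# Minimax estimation of scale matrices with mild and gross outliers, and the price of selecting both proportions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the scale matrices of a contaminated normal mixture can be estimated from $n$ observations in $d$ dimensions. Each cluster has a proportion at most $\alpha\le 1/2$ of mild outliers, and a proportion $\varepsilon$ of the data is arbitrary. For small $\varepsilon$ and $d/\sqrt n$, and well separated clusters with weights bounded away from zero, the minimax rate in relative Frobenius error is $d/\sqrt n+\varepsilon+\alpha^{2/3}(\varepsilon^{1/3}+n^{-1/6})$. It can be attained if only one of the two proportions is known. If neither is, every procedure loses a factor of order $\min(n^{1/12},n^{1/4}d^{-1/2})$ at some pair of proportions, and a penalized minimum distance procedure never loses more. We also obtain the rate and this factor for any number of inflation levels, including a continuum. An explicit example shows that, in two dimensions, 5% of arbitrary outliers can shrink by about 24% the limit of any scale estimator that is consistent for contaminated normal mixtures.

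**Keywords** contaminated normal · minimax rate · adaptation · Chebyshev polynomials

## 1 Introduction

A robust clustering method has to decide which atypical observations belong to a cluster. Mild outliers can be accommodated by contaminated normal (CN) components, in which some points have an inflated covariance matrix (Tukey, 1960; Punzo and McNicholas, 2016). Gross outliers can be trimmed, as in tclust (García-Escudero et al., 2008), or assigned to an improper noise component (Hennig, 2004; Coretto and Hennig, 2017). The amount of trimming is hard to choose; see Dotto et al. (2018) and García-Escudero et al. (2023).

Farcomeni and Punzo (2020) combine CN components with trimming, and select the proportions of both kinds of outliers through a penalized likelihood. Their aim is a procedure that trims when the outliers are gross, inflates when they are mild, and is efficient in either case. Their robustness guarantee is a breakdown point, which says that the estimates stay bounded but not how accurate they are.

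In this work we determine how far any procedure can go towards that aim, as regards the scale matrices. For normal clusters the minimax rate is $d/\sqrt n+\varepsilon$. We show that mild outliers add the term $\alpha^{2/3}(\varepsilon^{1/3}+n^{-1/6})$, so that the effect of gross outliers is no longer linear in their proportion. We then show that either proportion can be selected from the data at no cost in the rate, while selecting both has a cost which we determine up to constants. It is $R_0^{-1/2}$, where $R_0$ is the minimax rate when $\alpha=1/2$ and $\varepsilon=0$. For CN clusters in fixed dimension this is $n^{1/12}$.

The lower bounds apply to all estimators, however distant the clusters are. The matching upper bounds require small $\varepsilon$ and $d/\sqrt n$, weights bounded away from zero and, if there are several clusters, a separation condition. The estimators that attain them are theoretical benchmarks, and we do not claim that they can be computed quickly.

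Several lines of work are close to ours. Robust estimation of a normal covariance matrix is treated by Chen et al. (2018) and Diakonikolas et al. (2018). The former also cover elliptical laws, but normalize the scatter matrix through a quantile, whereas our target is the covariance of the regular observations.

For univariate mixtures with a fixed number $L$ of components, Heinrich and Kahn (2018) and Wu and Yang (2020) obtain the rate $n^{-1/(4L-2)}$. This exponent reappears here, and like Wu and Yang we compare mixing laws through polynomials that interpolate their atoms. Carpentier et al. (2021) estimate the smallest of many normal means, without gross outliers, at a rate involving $\log^{-3/2}n$. We borrow their use of Chebyshev polynomials at the edge of the support. Kotekal and Gao (2024) use characteristic functions to estimate a null mean and variance under mean shifts. To our knowledge, the joint sharp dependence on $n,d,\alpha,\varepsilon$ and $L$ obtained below is new. It includes the whole transition from polynomial to logarithmic rates, with unknown centres and shapes and unbounded inflation.

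Finally, Liu and Gao (2019) show that in density estimation one cannot adapt to both the smoothness and the contamination proportion. Our Theorem 3 is a result of that kind, with matching upper and lower bounds on the loss. Its proof rests on a between-class modulus in the sense of Cai and Low (2004).

The paper is organized as follows. Section 2 sets up the model and Section 3 describes the estimators. Section 4 gives the selection rules and the theorems. Section 5 contains an explicit example and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Methodology

A *cluster law* is the law $F$ of
$$\mu+\sqrt V\,\Sigma^{1/2}Z,$$
where $\Sigma$ is positive definite, $Z\sim\mathcal N(0,I_d)$, and the inflation factor $V\ge1$ is independent of $Z$. Its *mild proportion* is $\Pr(V>1)$. We always assume that this is at most $1/2$, the bound used by Farcomeni and Punzo (2020). We fix $L\in\{2,3,\dots,\infty\}$ and allow $V$ at most $L$ values, with no restriction if $L=\infty$. The CN distribution is the case $L=2$, $V\in\{1,\eta\}$.

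We consider mixtures $P=\sum_{j=1}^k\pi_jF_j$ of cluster laws with $\pi_j\ge\pi_*$, where $k$ and $\pi_*\in(0,1/k]$ are given. A mixture is *separated* if, for some $r>0$, all $j\ne l$ and all unit vectors $u$,
$$\|\mu_j-\mu_l\|\ge10r,\qquad F_j\{x:u^\top(x-\mu_j)\ge r\}\le 1/n. \tag{1}$$
This is no restriction when $k=1$. For CN clusters it holds if the distances between centres are at least $10\{2\log n\,\max_j\eta_j\lambda_{\max}(\Sigma_j)\}^{1/2}$.

The observations $x_1,\dots,x_n$ are independent draws from
$$(1-\varepsilon)P+\varepsilon Q, \tag{2}$$
where $Q$ is arbitrary. This is the spurious outlier model with a random number of gross outliers. We write $\mathcal M(\alpha,\varepsilon)$ for the set of models (2) in which $P$ is separated and all mild proportions are at most $\alpha\in[0,1/2]$.

Errors are measured by the affine invariant metric
$$\Delta(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F,$$
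which agrees to first order with the relative Frobenius error. Note that $\Delta(\Sigma,t\Sigma)=\sqrt d\,|\log t|$. The *loss* of an estimator is $\max_j\Delta(\hat\Sigma_j,\Sigma_j)$, minimized over relabelings.

To describe the rates, let $\bar\varepsilon=\varepsilon+n^{-1/2}$, $\beta_N=N^{-3/2}(1+N/d)^{-1/2}$, and
$$\psi(a,\delta)=\delta+\max_{\substack{3\le N\le 2L-1\\ N\text{ odd}}}\beta_N\,a^{1-1/N}\delta^{1/N},\qquad R(\alpha,\varepsilon)=\frac d{\sqrt n}+\psi(\alpha,\bar\varepsilon). \tag{3}$$
For $L=2$ we have, up to absolute constants,
$$R(\alpha,\varepsilon)\asymp d/\sqrt n+\varepsilon+\alpha^{2/3}(\varepsilon^{1/3}+n^{-1/6}).$$
For $L=\infty$ the maximum is reached, up to a constant, at $N$ of order $\ell=\log(2+\alpha/\bar\varepsilon)$, and
$$R(\alpha,\varepsilon)\asymp d/\sqrt n+\varepsilon+\alpha\,\ell^{-3/2}(1+\ell/d)^{-1/2}.$$

## 3 Robust estimation

We do not start from the trimmed CN likelihood, which is unbounded under an eigenvalue ratio constraint alone. To see this, take $\Sigma_j=tI$, $\eta_j=1/t$, mild proportions $1/2$ and $\mu_1=x_1$, and let $t\to0$.

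We use instead minimum distance fits (Donoho and Liu, 1988). A *fit over a class of sets* is a law in the model that minimizes the largest difference between model and empirical probabilities of those sets. All minimizations are up to an additive error $1/n$, which allows measurable choices. The sample is split into three blocks of nearly equal size.

**Partition step.** If $k\ge2$, use the first block to fit a separated mixture with weights at least $\pi_*$, over the intersections of $k$ half-spaces. Divide $\mathbb R^d$ into the Voronoi cells of the fitted centres. The next two steps are carried out in each cell.

**Centre and shape step.** Use the second block to fit a single cluster law twice. From the fit over half-spaces, keep the centre $\tilde\mu$. From the fit over the *quadric sets* $\{x:q(x)>0\}$, with $q$ a polynomial of degree at most two, keep the scale matrix $\tilde\Sigma$.

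**Size step.** In the third block compute
$$y_i=\log\{(x_i-\tilde\mu)^\top\tilde\Sigma^{-1}(x_i-\tilde\mu)\},$$
with $y_i=0$ if $x_i=\tilde\mu$, and let $H_n$ be their empirical law. A *candidate* is a pair $(\theta,V)$, with $\theta\in\mathbb R$ and $V$ an inflation law allowed by Section 2. Let $H_{\theta,V}$ be the law of $\theta+\log V+\log\chi^2_d$, with independent terms. We compare laws through their characteristic functions:
$$\rho(H,H')=\int_{\mathbb R}|\hat H(\omega)-\hat H'(\omega)|\,\frac{\sqrt d}{\pi(d+\omega^2)}\,d\omega .$$
One candidate $(\hat\theta,\hat V)$ is selected as described next, and the estimate is $\hat\Sigma=\exp(\hat\theta)\tilde\Sigma$.

If a step is undefined, the identity matrix is returned.

## 4 Penalized estimation

### 4.1 Selecting the proportions

To each candidate we attach the two numbers
$$a=\Pr(V>1),\qquad \delta=\rho(H_n,H_{\theta,V})+n^{-1/2}.$$
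The first is its mild proportion. The second measures what the candidate leaves unexplained, and plays the role of the trimming proportion. We consider three rules.

- **Rule A** ($\alpha$ known). Minimize $\delta$ subject to $a\le\alpha$.
- **Rule B** ($\varepsilon$ known). Minimize $a$ subject to $\delta\le C_*\bar\varepsilon$, for a constant $C_*$.
- **Rule C** (neither known). Minimize $\psi(a,\delta)$.

For CN clusters, Rule C minimizes $\delta+\beta_3a^{2/3}\delta^{1/3}$. The penalty on the mild proportion therefore grows with the misfit, whereas the penalty of Farcomeni and Punzo (2020) is additive in the two proportions. Rule C has no tuning parameter.

### 4.2 Theoretical properties

We first give the lower bound, which holds even if both proportions are known.

**Theorem 1** *Assume $\varepsilon\le1/2$ and $d\le\sqrt n$. There is an absolute constant $c>0$ such that every estimator has loss at least $cR(\alpha,\varepsilon)$, with probability at least $1/4$, under some model in $\mathcal M(\alpha,\varepsilon)$. The model can be chosen with arbitrarily distant centres, equal weights, a common scale matrix of eigenvalue ratio at most 2, and inflation factors at most 2.*

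*Proof* See Appendix A.1.

The bound is attained as soon as one proportion is known.

**Theorem 2** *Fix $\tau\in(0,1)$. There are positive constants $c_1,c_2,C_*,C$, depending only on $\tau$ and $\pi_*$, with the following property. If $\varepsilon\le c_1$ and $d\le c_2\sqrt n$, then under every model in $\mathcal M(\alpha,\varepsilon)$, with probability at least $1-\tau$, Rules A and B have loss at most $CR(\alpha,\varepsilon)$. If the clusters are in fact normal, the bound for Rule A improves to $C(d/\sqrt n+\bar\varepsilon+\sqrt{\alpha\bar\varepsilon})$.*

*Proof* See Appendix A.4.

The proof also shows that centres and shapes are estimated at the rates of the normal model. All of the additional error lies in one scalar per cluster, its size.

We now turn to the selection of both proportions. Let $R_0=R(1/2,0)$.

**Theorem 3** *The constants in Theorem 2 can be chosen so that, whenever $d\le c_2\sqrt n$, we have $R_0\le c_1<1$ and the following hold.*

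*(a) For every estimator there are a pair $(\alpha,\varepsilon)\in\{(1/2,0),(0,R_0)\}$ and a model in $\mathcal M(\alpha,\varepsilon)$ under which the loss is at least $R(\alpha,\varepsilon)/(8\sqrt{R_0})$ with probability at least $1/2$.*

*(b) For all $\alpha\le1/2$ and $\varepsilon\le c_1$, and under every model in $\mathcal M(\alpha,\varepsilon)$, Rule C has loss at most $CR(\alpha,\varepsilon)/\sqrt{R_0}$ with probability at least $1-\tau$.*

*Proof* See Appendix A.5.

The two pairs in (a) describe data with only mild outliers and data with only gross outliers, which are the situations that a selection rule is meant to tell apart. For $L=2$ the price $R_0^{-1/2}$ is of order $\min(n^{1/12},n^{1/4}d^{-1/2})$. Table 1 lists other cases.

**Table 1** Orders of magnitude for fixed $d$.

| Values of $V$ | Minimax rate at $\alpha=1/2$ | Price of selecting both proportions |
|---|---|---|
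| $L=2$ (CN) | $\bar\varepsilon^{1/3}$ | $n^{1/12}$ |
| fixed $L$ | $\bar\varepsilon^{1/(2L-1)}$ | $n^{1/(8L-4)}$ |
| unrestricted | $\log^{-2}(1/\bar\varepsilon)$ | $\log n$ |

## 5 Example about gross outliers that mimic mild ones

The obstruction in Theorem 3(a) has a closed form, and it occurs at every normal mixture, separated or not. Write $f_{\rm N}(x;\mu,\Sigma)$ for the normal density and $f_{\rm CN}(x;\mu,\Sigma,\alpha,\eta)$ for the CN density.

**Proposition 1** *Let $0<\varepsilon<1$ and $\gamma=\{1-(1-\varepsilon)^{4/d}\}^{1/2}$. For every normal mixture there is a density $g$ such that*
$$(1-\varepsilon)\sum_j\pi_jf_{\rm N}(x;\mu_j,\Sigma_j)+\varepsilon g(x)=\sum_j\pi_jf_{\rm CN}\Big(x;\mu_j,\frac{\Sigma_j}{1+\gamma},\frac12,\frac{1+\gamma}{1-\gamma}\Big).$$

*Proof* The $j$th CN density is the arithmetic mean of the normal densities with centre $\mu_j$ and covariances $\Sigma_j/(1+\gamma)$ and $\Sigma_j/(1-\gamma)$. Their geometric mean is
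$$(1-\gamma^2)^{d/4}f_{\rm N}(x;\mu_j,\Sigma_j)=(1-\varepsilon)f_{\rm N}(x;\mu_j,\Sigma_j).$$
The right-hand side of the statement thus exceeds the first term on the left by a nonnegative function of integral $\varepsilon$. ∎

Suppose that an estimator is consistent for CN mixtures with mild proportions at most $1/2$. Under this contamination of a normal mixture it converges to $\Sigma_j/(1+\gamma)$. Its bias is
$$\sqrt d\log(1+\gamma)\sim2\sqrt\varepsilon\qquad(\varepsilon\to0),$$
so its gross error sensitivity is infinite. For $k=1$, the last part of Theorem 2 shows that the order $\sqrt\varepsilon$ is attained.

Table 2 evaluates the example at the dimensions and contamination rates of the simulations in Farcomeni and Punzo (2020). Unlike most of the outliers simulated there, ours overlap with the clusters. Both their spurious outlier model and their breakdown theorem allow this.

**Table 2** Values in Proposition 1.

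| $d$ | $\varepsilon$ | Apparent inflation $\eta$ | Factor multiplying $\Sigma_j$ |
|---|---|---|---|
| 2 | 0.01 | 1.33 | 0.876 |
| 2 | 0.05 | 1.91 | 0.762 |
| 4 | 0.01 | 1.22 | 0.909 |
| 4 | 0.05 | 1.58 | 0.817 |

## 6 Conclusions

We have given two results for separated mixtures with mild and gross outliers: the minimax rate for the scale matrices, and the price of selecting both proportions. Together they show that no penalty, nor any other device, can make a trimmed CN mixture rate optimal both with only mild and with only gross outliers, when $n$ is large relative to $d^2$. Fixing one of the two proportions in advance removes this difficulty.

Two questions remain open. One is the minimax rate for overlapping clusters, where our lower bounds still apply but may not be sharp. The other is whether a fast algorithm attains the bounds of Theorems 2 and 3.

## Appendix

We write TV for total variation distance and $f_v$ for the density of $\mathcal N(0,vI)$. The Chebyshev polynomial of degree $p$ is $T_p$. The constants $c,C$ may change from line to line. They are absolute in A.1–A.3, and may depend on $\tau$ and $\pi_*$ afterwards.

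The function $\psi$ is nondecreasing in each argument and homogeneous of degree one, and
$$\delta\le\psi(a,\delta)\le2\max(a,\delta).$$
Hence multiplying an argument by a constant, or adding a constant multiple of $\delta$ to $a$, changes $\psi$ by at most a constant factor. Since $\beta_N\le N^{-3/2}$, we also have $\psi(1/2,\delta)\to0$ as $\delta\to0$, uniformly in $d$ and $L$.

### A.1 Proof of Theorem 1

It suffices to treat $k=1$ and $\mu=0$. Indeed, adding to each observation a centre drawn uniformly from $k$ sufficiently distant points gives a sample from a separated model with $k$ equal scale matrices. It also suffices to bound the three terms of $R$ one at a time.

*A two-point principle.* Suppose that two cluster laws in the class, with densities $f$ and $f'$, satisfy
$$\chi^2(f'\|f)\le\bar\varepsilon^2/16. \tag{4}$$
If $\varepsilon\ge n^{-1/2}$, their TV distance is at most $\varepsilon/4$. Then $(1-\varepsilon)\max(f,f')$ has mass at most one, so it can be completed to a law that is an $\varepsilon$-contamination of both. If $\varepsilon<n^{-1/2}$, the divergence is at most $1/(4n)$, and the laws of the two uncontaminated samples have TV distance less than $1/2$. In both cases, under one of the two models, any estimator errs by at least half the distance between the scale matrices with probability at least $1/4$.

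A Gaussian integral gives, for $|x|,|y|<1$,
$$\int \frac{f_{1+x}f_{1+y}}{f_1}=(1-xy)^{-d/2}=\sum_{j\ge0}\binom{d/2+j-1}{j}(xy)^j. \tag{5}$$

*The term $\bar\varepsilon$.* Take $x=\bar\varepsilon/(6\sqrt d)$. By (5), $\chi^2(f_{1+x}\|f_1)\le2dx^2$, so (4) holds. The scale matrices are at distance $\sqrt d\log(1+x)\ge\bar\varepsilon/12$.

*The term $d/\sqrt n$.* Let $D=d(d+1)/2$ and $t=d/(3\sqrt n)\le1/3$. By a volume comparison, the Frobenius ball of radius $t$ in the symmetric matrices contains at least $16^D$ matrices $B$ at mutual distances at least $t/16$. The matrices $I+B$ have eigenvalue ratio at most 2, and mutual $\Delta$-distances at least $ct$.

The Kullback–Leibler divergence of $\mathcal N(0,I+B)$ from $\mathcal N(0,I)$ is at most $t^2/2$, and $nt^2/2\le D/9$. By Fano's inequality, every test between these laws errs with average probability at least
$$1-\frac{D/9+\log2}{D\log16}>\frac12.$$

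*The term in $\alpha$.* If $\alpha<\bar\varepsilon$, this term is at most $\bar\varepsilon$. Assume then $\alpha\ge\bar\varepsilon$, fix an odd $N$ with $3\le N\le2L-1$, and put
$$w=\frac{(\bar\varepsilon/\alpha)^{1/N}}{10\sqrt{1+d/N}},\qquad h=\frac{\alpha w}{4N^2},\qquad z_i=w\sin^2\frac{i\pi}{2(N-1)}\quad(0\le i\le N-1).$$
Let
$$b_i=\prod_{j\ne i}\frac{z_j+h}{z_j-z_i}$$
be the Lagrange basis polynomials of these nodes, evaluated at $-h$. Then $b_i$ has sign $(-1)^i$, $b_0\ge1$, and $\sum_ib_iq(z_i)=q(-h)$ for every polynomial $q$ of degree less than $N$.

Taking $q=1$ gives $\sum_i b_i=1$. Taking $q(x)=T_{N-1}(1-2x/w)$, for which $q(z_i)=(-1)^i$, gives
$$\sum_i|b_i|=T_{N-1}(1+2h/w)\le\cosh\big(2N\sqrt{h/w}\big)=\cosh\sqrt\alpha\le1+\alpha .$$
Hence $M=\sum_{i\text{ even}}b_i$ lies in $[1,1+\alpha/2]$. Writing $[z]$ for the unit mass at $z$, define the probability measures
$$G=\frac1M\sum_{i\text{ even}}b_i[z_i],\qquad G'=\frac1M\Big([-h]+\sum_{i\text{ odd}}|b_i|\,[z_i]\Big).$$
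Each has $(N+1)/2\le L$ atoms, and mass at least $1/M\ge1-\alpha$ at the smallest one. So $f=\int f_{1+x}\,dG$ and $f'=\int f_{1+x}\,dG'$ are cluster laws in the class. Their scale matrices are $I$ and $(1-h)I$, and their inflation factors are less than 2.

The moment differences $D_j=\int x^j\,d(G'-G)$ vanish for $j<N$. For $j\ge N$ we have
$$|D_j|\le h^j+w^j\sum_{i\ge1}|b_i|\le2\alpha w^j,\qquad \binom{d/2+j-1}{j}\le\{\mathrm e(1+d/N)\}^j.$$
Since $f\ge f_1/2$, (5) yields
$$\chi^2(f'\|f)\le2\sum_{j\ge N}\binom{d/2+j-1}{j}D_j^2\le8\alpha^2\sum_{j\ge N}\Big\{\frac{\mathrm e}{100}\Big(\frac{\bar\varepsilon}{\alpha}\Big)^{2/N}\Big\}^j\le\frac{\bar\varepsilon^2}{16}.$$
Thus (4) holds. The scale matrices are at distance at least $\sqrt d\,h=\beta_N\alpha^{1-1/N}\bar\varepsilon^{1/N}/40$. Maximizing over $N$ completes the proof. ∎

### A.2 A comparison inequality

The next lemma is the main step in the upper bounds. It allows the two mild proportions to differ, as Theorem 3 requires.

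**Lemma 1** *There are absolute constants $c_3,C>0$ with the following property. Let $(\theta,V)$ and $(\theta',V')$ be candidates with mild proportions at most $a$ and $a'$, where $0\le a\le a'\le1/2$. If $\rho(H_{\theta,V},H_{\theta',V'})\le\delta$ and $0<\delta\le c_3$, then*
$$\sqrt d\,|\theta-\theta'|\le C\sqrt{\frac{a'+\delta}{a+\delta}}\;\psi(a,\delta).$$

*Proof* Let $C_0$ be an absolute constant, fixed in Step 3, and let $c_3=1/(2C_0)$. Replacing $a$ and $a'$ by their maxima with $C_0\delta$ changes the bound by at most a constant factor. We may therefore assume $C_0\delta\le a\le a'\le1/2$, and also $h=|\theta-\theta'|>0$.

A common translation leaves $\rho$ unchanged. Translate the laws of $\theta+\log V$ and $\theta'+\log V'$ so that their smallest atoms are $-h$ and $0$, and call them $G_-$ and $G_+$ in this order. There are two cases:

- **Case I:** $G_-$ has mass at most $a$ away from $-h$.
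- **Case II:** $G_-$ has mass at most $a'$ away from $-h$, and $G_+$ has mass at most $a$ away from $0$.

For odd $N\ge3$, put
$$\kappa=\frac a{a'},\qquad s=\frac h{75\sqrt{aa'}},\qquad w_i=i^2s,\qquad\omega_N=\sqrt{1+d/N},\qquad t_N=\omega_Nw_N.$$
In Steps 1 and 2 we prove that, for an absolute $C_1\ge1$,
$$(a/\delta)^{1/N}\le C_1(1+1/t_N)\qquad\text{whenever }N=2L-1\text{ or }t_N\ge4. \tag{6}$$

*Step 1: a function that separates $G_-$ from $G_+$.* Suppose first that $N=2L-1$. Let $z_1<\dots<z_J$ be the positive atoms of the two laws, so that $J\le N-1$. Let $m$ be the largest index in $\{1,\dots,N\}$ such that $(0,w_m]$ contains at least $m-1$ of them. By maximality, $z_i>w_{i+1}$ for $m\le i\le J$. Put
$$\Pi(x)=\prod_{i=m}^J(1-x/z_i).$$
If instead $N\ne2L-1$ and $t_N\ge4$, put $m=N$ and $\Pi=1$. In both situations $\Pi\ge1$ on $[-h,0]$ and $0\le\Pi\le1$ on $[0,w_m]$.

Let $p$ be the largest odd integer not exceeding $\max(1,m/2)$, so that $p\ge m/5$. Define
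$$S(x)=T_p(1-2x/w_m)-1.$$
Then $S(0)=0$, $S\ge0$ on $[-h,0]$, and $-2\le S\le0$ on $[0,w_m]$. Since $p$ is odd, we also have $-(4x/w_m)^p\le S(x)\le0$ for $x\ge w_m$. By convexity of $T_p$ on $[1,\infty)$ and $T_p'(1)=p^2$,
$$S(-h)\ge2p^2h/w_m\ge6\sqrt{aa'}.$$

Let $q=S$ in Case I or if $m=1$, and $q=S^2+2\sqrt\kappa\,S$ otherwise. The degree of $q$ is at most $m$. Define
$$W(x)=\Big\{\frac{\sin(\omega_N(x+h))}{\omega_N(x+h)}\Big\}^{N+3},\qquad\phi=q\,\Pi\,W.$$
As $N+3$ is even, $0\le W\le1$, and $W(-h)=1$. Therefore $\phi(0)=0$, $\phi\ge0$ on $[-h,0]$, and $\phi(-h)\ge q(-h)$.

At every positive point of the two supports,
$$-2\le\phi\le0\ \text{ if }q=S,\qquad-\kappa\le\phi\le4\ \text{ otherwise.}$$
On $(0,w_m]$ this follows from the bounds on $S$ and from $S^2+2\sqrt\kappa S\ge-\kappa$. Beyond $w_m$, if $N=2L-1$, the factor $\Pi$ vanishes at all support points. In the other situation $t_N\ge4$ gives $W(x)\le(4x/w_N)^{-N}$, which offsets the growth of $|S|$ and $S^2$.

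Recall that $G_-$ has mass at least $1/2$ at $-h$.

- In Case I, $\int\phi\,dG_-\ge3a-2a$ and $\int\phi\,dG_+\le0$.
- In Case II with $m\ge2$, we have $q(-h)\ge12a$. So $\int\phi\,dG_-\ge6a-\kappa a'=5a$, while $\int\phi\,dG_+\le4a$.
- If $m=1$, then $\phi$ vanishes at all positive support points, and the two integrals differ by at least $3a$.

In every case,
$$\int\phi\,d(G_--G_+)\ge a. \tag{7}$$

*Step 2: a Fourier bound.* The inequality $|T_p(y)|\le\max(1,2|y|)^p$ gives $|q(x)|\le3\cdot8^m(1+|x|/w_m)^m$ for all real $x$. Together with $z_i>w_{i+1}$, this yields
$$|q(x)\Pi(x)|\le3\cdot8^N\prod_{i=1}^N\Big(1+\frac{|x|}{w_i}\Big)\le3\cdot8^N\Big(\frac{N^N}{N!}\Big)^2\Big(1+\frac{|x|}{w_N}\Big)^N.$$
Put $u=\omega_N(x+h)$. Since $h\le38s\le5w_N$, we have $1+|x|/w_N\le6(1+1/t_N)\max(1,|u|)$. Moreover $W\le\max(1,|u|)^{-N-3}$ and $N^N/N!\le\mathrm e^N$. It follows that
$$\|\phi\|_1\le C^N(1+1/t_N)^N/\omega_N. \tag{8}$$

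The function $\phi$ is bounded and integrable on $\mathbb R$, and entire of exponential type at most $\Omega=2N\omega_N$. By the Paley–Wiener theorem its Fourier transform vanishes outside $[-\Omega,\Omega]$.

The characteristic function of $\log\chi^2_d$ has modulus $K(\omega)=|\Gamma(d/2+i\omega)|/\Gamma(d/2)$, and
$$K(\omega)^{-2}=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(d/2+j)^2}\Big)\le\min\{\exp(6\omega^2/d),\cosh(\pi\omega)\}.$$
We have $\Omega^2=4N(N+d)$. Using the first bound if $N\le d$ and the second if $N>d$, we get $1/K\le C^N$ on $[-\Omega,\Omega]$. Fourier inversion, (7) and the definition of $\rho$ now give
$$a\le\frac{\|\phi\|_1}{2\pi}\int_{-\Omega}^\Omega|\hat G_--\hat G_+|\,d\omega\le\|\phi\|_1\,C^N\,\frac{d+\Omega^2}{\sqrt d}\,\delta .$$
Since $d+\Omega^2\le5N^2\omega_N^2$ and $\omega_N\le\sqrt{2d}$, inserting (8) proves (6).

*Step 3: the choice of $N$.* Set $C_0=(2C_1)^3$. Let $N$ be the largest odd integer such that $N\le2L-1$ and $(a/\delta)^{1/N}\ge2C_1$. Then $N\ge3$.

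If $N=2L-1$, (6) gives $t_N\le2C_1(\delta/a)^{1/N}$. If $N<2L-1$, (6) forces $t_N<4$, and the maximality of $N$ gives $(a/\delta)^{1/N}\le(2C_1)^2$. In both cases $t_N\le16C_1^2(\delta/a)^{1/N}$. Finally,
$$\sqrt d\,h=75\sqrt{aa'}\,\beta_Nt_N\le C\sqrt{a'/a}\;\beta_Na^{1-1/N}\delta^{1/N}.\qquad∎$$

### A.3 Centre and shape

Let $B$ be symmetric with trace zero, and put $\sigma=\|B\|_F$. Let $U$ be uniform on the unit sphere and $\xi=U^\top BU$. The variable $Z^\top BZ$ is distributed as $\chi^2_d\,\xi$ with independent factors, and its first, second and fourth moments are $0$, $2\sigma^2$ and $12\sigma^4+48\operatorname{tr}B^4$. Hence
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{2\sigma^2}{d(d+2)},\qquad\mathbb E(d\xi)^4\le60\sigma^4. \tag{9}$$
In the next two lemmas, $F$ is a cluster law with $\mu=0$, $\Sigma=I$ and inflation factor $V$.

**Lemma 2** *Let $F'$ be a cluster law with centre $\mu'$ and scale matrix $\Sigma'$. Write $(\Sigma')^{-1}=b(I+B)$ with $\operatorname{tr}B=0$. For $\zeta$ below an absolute constant:*

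*(i) if $|F-F'|\le\zeta$ on all half-spaces, then $\|\mu'\|\le C\zeta$;*

*(ii) if $|F-F'|\le\zeta$ on all quadric sets, then $\|B\|_F\le C\zeta$.*

*Proof* (i) For $\mu'\ne0$, let $u=\mu'/\|\mu'\|$. The half-space $\{u^\top x>\|\mu'\|\}$ has $F'$-probability $1/2$. Since $\Pr(V=1)\ge1/2$, its $F$-probability is at most $1/2-\{\Phi(\|\mu'\|)-1/2\}/2$. The claim follows.

(ii) If $d=1$ then $B=0$, so let $d\ge2$ and $B\ne0$. Part (i) applies. As $V\ge1$, translating $F$ by $\mu'$ changes it by at most $\|\mu'\|\le C\zeta$ in TV.

Under the translated law, the direction of $X-\mu'$ is uniform. Under $F'$ it has the angular Gaussian density $(1+\xi)^{-d/2}/M$ with respect to the uniform law (Tyler, 1987). Here $M=\mathbb E(1+\xi)^{-d/2}\ge1$ by Jensen's inequality.

Compare the two probabilities of the quadric set $\{(x-\mu')^\top B(x-\mu')>0\}$. With $Y=d\xi$, Bernoulli's inequality gives
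$$C\zeta\ge\mathbb E\big[1-(1+\xi)^{-d/2};\,\xi>0\big]\ge\mathbb E\frac{Y_+}{2+Y_+}.$$
By (9), $\sigma^2\le\mathbb EY^2\le2\sigma^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sigma/8$, so $\mathbb EY_+\ge\sigma/16$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{Y_+}{2+Y_+}\ge\frac{(\mathbb EY_+)^2}{\mathbb E[Y_+(2+Y_+)]}\ge\frac\sigma{512(1+\sigma)}.$$
For small $\zeta$ this implies $\sigma\le C\zeta$. ∎

Errors in the centre and shape affect the law of the distances only to second order.

**Lemma 3** *Let $X\sim F$ and $\tilde\mu\in\mathbb R^d$, and let $B$ be symmetric with trace zero and $\|B\|_F\le1/2$. The laws of $(X-\tilde\mu)^\top(I+B)(X-\tilde\mu)$ and $V\chi^2_d$ have TV distance at most $\|\tilde\mu\|^2/2+4\|B\|_F^2/d$.*

*Proof* Condition on $V$ and divide by it. The statistic becomes an even function of $Z-z_0$, where $\|z_0\|\le\|\tilde\mu\|$. Its law is unchanged if $Z-z_0$ is multiplied by a random sign. The resulting density is
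$$f_1(z)\cosh(z_0^\top z)\exp(-\|z_0\|^2/2)\ge(1-\|z_0\|^2/2)f_1(z).$$
So we may take $z_0=0$ at a cost of $\|\tilde\mu\|^2/2$.

Next, $Z^\top(I+B)Z$ is distributed as $(1+\xi)\chi^2_d$, which is the squared norm of a draw from the density $\mathbb Ef_{1+\xi}$. Here $|\xi|\le1/2$. For $v\ge1/2$, direct differentiation gives
$$\|\partial_v^2f_v\|_1\le\int f_v\big\{(\partial_v\log f_v)^2+|\partial_v^2\log f_v|\big\}\le2d/v^2\le8d.$$
Taylor's formula and (9) yield $\|\mathbb Ef_{1+\xi}-f_1\|_1\le4d\,\mathbb E\xi^2\le8\|B\|_F^2/d$. The TV distance is half of the left-hand side. ∎

### A.4 Proof of Theorem 2

We use the following standard bound (Devroye and Lugosi, 2001). Over a class of sets of VC dimension $v$, the expected largest deviation between empirical and true probabilities in a sample of size $n$ is at most $C\sqrt{v/n}$. Half-spaces have $v=d+1$, quadric sets have $v\le(d+1)(d+2)/2$, and intersections of $k$ half-spaces have $v\le2(d+1)k\log_2(3k)$ (Blumer et al., 1989).

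Suppose that the data law is within $\varepsilon'$ in TV of a member of the model. By the triangle inequality and Markov's inequality, the fit and that member then differ by at most $C(\varepsilon'+\sqrt{v/n})$ on the class, with high probability.

The number of such events used below is bounded in terms of $k\le1/\pi_*$, and we choose the constants so that all hold together with probability at least $1-\tau$. Note that $d\le c_2\sqrt n$ forces $n$ to be large when $c_2$ is small.

*The partition.* Let $k\ge2$. Let $\tilde P$ be the fitted mixture, with centres $\tilde\mu_l$, and let $r,\tilde r$ be the radii in (1) for $P,\tilde P$. For small $c_1$ and $c_2$, the two mixtures differ by less than $\pi_*/4$ on all intersections of $k$ half-spaces.

Suppose that some $\mu_j$ is farther than $r+\tilde r$ from every $\tilde\mu_l$. Let $u_l$ be the unit vector pointing from $\mu_j$ to $\tilde\mu_l$, and let
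$$A=\bigcap_l\{x:u_l^\top(x-\mu_j)<r\}.$$
By (1), $P(A)\ge\pi_*(1-k/n)$ and $\tilde P(A)\le1/n$, a contradiction. The same argument applies with the two mixtures exchanged.

Put $\bar r=\max(r,\tilde r)$. One of the two families of centres has mutual distances at least $10\bar r$. Hence, after relabeling, $\|\tilde\mu_j-\mu_j\|\le2\bar r$ for all $j$, and the fitted centres are at least $6\bar r$ apart. A point outside the Voronoi cell of $\tilde\mu_j$ then satisfies $u^\top(x-\mu_j)\ge\bar r$ for one of $k-1$ fixed unit vectors $u$. So $F_j$ gives mass at most $k/n$ to the complement of its cell.

It follows that the data law restricted to that cell differs from $\pi_jF_j$ by at most $\varepsilon+k/n$ on every set. With high probability, each cell receives at least $cn$ points from each of the remaining blocks. Given the first block and these counts, the points are independent draws from a law within $C(\varepsilon+1/n)$ of $F_j$ in TV. For $k=1$ this conclusion is immediate.

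*The true candidate.* Fix a cell. The loss and the classes of sets are affine invariant, so we use coordinates in which its cluster has $\mu=0$ and $\Sigma=I$. Write $\tilde\Sigma^{-1}=\exp(\theta_0)(I+B)$ with $\operatorname{tr}B=0$. Lemma 2 gives
$$\|\tilde\mu\|\le C(\varepsilon+\sqrt{d/n}),\qquad\|B\|_F\le C(\varepsilon+d/\sqrt n)\le1/2.$$
Let $V$ be the true inflation factor. By Lemma 3 and $d\le\sqrt n$, the conditional law of each $y_i$ is within $C(\varepsilon+d/n)\le C\bar\varepsilon$ of $H_{\theta_0,V}$ in TV.

The weight in $\rho$ is a probability density. Hence $\rho\le2\,\mathrm{TV}$, and the expected $\rho$-distance between a law and the empirical law of $n'$ draws from it is at most $1/\sqrt{n'}$. With high probability, the candidate $(\theta_0,V)$ thus has
$$a\le\alpha,\qquad\delta\le C_*\bar\varepsilon, \tag{10}$$
which defines $C_*$. Moreover,
$$\Delta(\hat\Sigma,\Sigma)\le\sqrt d\,|\hat\theta-\theta_0|+\|\log(I+B)\|_F\le\sqrt d\,|\hat\theta-\theta_0|+C(\varepsilon+d/\sqrt n). \tag{11}$$

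*Rules A and B.* By (10), the candidate selected by either rule has $a\le\min(\alpha+1/n,1/2)$ and $\delta\le C\bar\varepsilon$. Its $\rho$-distance from the true candidate is at most $C\bar\varepsilon$, which is below $c_3$ for small $c_1$ and $c_2$. Lemma 1 with equal mild bounds gives $\sqrt d\,|\hat\theta-\theta_0|\le C\psi(\alpha,\bar\varepsilon)$, and (11) concludes.

If the clusters are normal, we apply Lemma 1 to Rule A with $a=0$ and $a'=\alpha$. This gives $\sqrt d\,|\hat\theta-\theta_0|\le C\sqrt{(\alpha+\bar\varepsilon)\bar\varepsilon}$. ∎

### A.5 Proof of Theorem 3

We first take $c_1<1$ small enough for A.4 and for part (b). We then take $c_2$ small enough that, in addition, $R_0\le c_1$. This is possible because $\psi(1/2,n^{-1/2})\to0$ uniformly in $d$ and $L$.

(a) Apply Proposition 1 with $\varepsilon=R_0$, $\pi_j=1/k$, $\Sigma_j=I$ and sufficiently distant centres. The same data law then arises from a model in $\mathcal M(0,R_0)$ and from a model in $\mathcal M(1/2,0)$.

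Since $\gamma^2\ge1-(1-\varepsilon)^{1/d}\ge\varepsilon/d$, their scale matrices are at distance
$$\sqrt d\log(1+\gamma)\ge\sqrt{R_0}/2.$$
Under one of the two models, the loss is therefore at least $\sqrt{R_0}/4$ with probability at least $1/2$. Both $R(1/2,0)$ and $R(0,R_0)$ are at most $2R_0$, which proves (a).

(b) Write $R=R(\alpha,\varepsilon)$ and work on the event of A.4. Let $(a_1,\delta_1)$ and $(a_2,\delta_2)$ be the numbers attached to the true and the selected candidates, labeled so that $a_1\le a_2$. By (10) and the definition of Rule C,
$$\delta_i\le\psi(a_i,\delta_i)\le C\psi(\alpha,\bar\varepsilon)\le CR,\qquad i=1,2.$$
In particular $\delta_1+\delta_2\le C\psi(1/2,\bar\varepsilon)\le c_3/2$ for small $c_1$ and $c_2$. The $\rho$-distance between the two candidates is at most $\delta_1+\delta_2$.

If $\delta_1\le\delta_2$, apply Lemma 1 with $a=a'=a_2$ and $\delta=2\delta_2$. This gives $\sqrt d\,|\hat\theta-\theta_0|\le C\psi(a_2,\delta_2)\le CR$.

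If $\delta_1>\delta_2$, apply it with $a=a_1$, $a'=a_2$ and $\delta=2\delta_1$. Since $\psi(a_1,\delta_1)\le2(a_1+\delta_1)$,
$$\sqrt d\,|\hat\theta-\theta_0|\le C\sqrt{(a_2+\delta_1)\,\psi(a_1,\delta_1)}\le C\sqrt{(a_2+R)R}.$$
It remains to bound $a_2$. As $2a_2\le1$ and $\delta_2\ge n^{-1/2}$, homogeneity of $\psi$ gives
$$2a_2R_0=2a_2\frac d{\sqrt n}+\psi(a_2,2a_2n^{-1/2})\le\frac d{\sqrt n}+\psi(a_2,\delta_2)\le CR.$$
Thus $a_2\le CR/R_0$. Since $R_0<1$, in both cases $\sqrt d\,|\hat\theta-\theta_0|\le CR/\sqrt{R_0}$, and (11) completes the proof. ∎
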